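\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}

\title{Continuous semiflows of differential inclusions with one-sided Lipschitz Cusco perturbations: Osgood's condition is sharp in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study when a differential inclusion $\dot x\in F(x)-A(x)$ in $\R^n$, with $A$ maximal monotone and $F$ a continuous one-sided Lipschitz Cusco multifunction, contains a continuous semiflow. This is always so when $F$ is single-valued. We prove that, for all sufficiently large $n$, a concave modulus of continuity guarantees such a semiflow for all $A$ and all such $F$ having this modulus if and only if it satisfies Osgood's condition. In particular, in these dimensions there is a bounded one-sided Lipschitz multifunction, H\"older continuous of every order less than one and with compact convex values of dimension at most two, for which every continuous selection gives a differential equation without forward uniqueness.
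\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We are concerned with the differential inclusion
\begin{equation}\label{ieq}
\dot x(t)\in F(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0\in\overline{\dom A},
\end{equation}
where $A$ is a maximal monotone operator on $\R^n$ and $F$ is a continuous Cusco multifunction, so that its values are nonempty, convex and compact. We ask whether one solution can be chosen from each initial state in such a way that the chosen solutions form a continuous semiflow. This happens in particular when some feedback $f(x)\in F(x)$ makes the system
\begin{equation}\label{sel}
\dot x(t)\in f(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0\in\overline{\dom A},
\end{equation}
well posed.

For Lipschitz $F$ the answer is positive, and the stability theory of Adly, Hantoute and Nguyen \cite{AHN} rests on this fact. A Lipschitz selection passes through every point of the graph of $F$, and the resulting systems (\ref{sel}) supply both the existence of solutions and the necessity of the criteria for strong invariance and for Lyapunov pairs \cite[Theorems 3.4, 4.5 and 5.5]{AHN}. Our purpose is to find out how far this reduction to well-posed systems extends.

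Two classical hypotheses, both weaker than Lipschitz continuity, give forward uniqueness for a differential equation. The first one asks for a modulus of continuity $\omega$ satisfying Osgood's condition \cite{O},
\begin{equation}\label{osg}
\int_0^1\frac{dr}{\omega(r)}=+\infty .
\end{equation}
It passes to multifunctions through the Steiner point \cite{AF}. The second one is the one-sided Lipschitz condition. Its set-valued form, which goes back to Donchev \cite{D}, reads
\begin{equation}\label{osl}
\forall x,y,\ \forall v\in F(x),\ \exists w\in F(y):\qquad \langle v-w,x-y\rangle\le L\|x-y\|^2 .
\end{equation}
It is the natural hypothesis for (\ref{ieq}), since monotonicity of $A$ is an inequality of the same kind. Much of the Lipschitz theory of $\dot x\in F(x)$ survives under (\ref{osl}). Every solution $x(\cdot)$ can be followed from any point $y_0$ by a solution $y(\cdot)$ with
\begin{equation}\label{track}
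\|x(t)-y(t)\|\le e^{Lt}\|x(0)-y_0\|
\end{equation}
\cite{DF}, the set-valued Euler schemes converge \cite{DF,BR}, and strong invariance has an infinitesimal characterization \cite{DRW}.

The closest earlier results on the choice of solutions are the following. For Lipschitz multifunctions, Cellina \cite{C} selected solutions continuously with respect to the initial state, and Bressan \cite{B} and Bressan and Crasta \cite{BC} constructed time-dependent selections that generate continuous flows, even with nonconvex or extremal values. For upper semicontinuous inclusions, Cardona and Kapitanski \cite{CK} obtained measurable semiflows. We know of no published result that decides whether (\ref{osl}) yields a continuous semiflow.

We show that it does not. More precisely, there is an integer $n_0$ such that, for $n\ge n_0$ and for every concave modulus $\omega$ violating (\ref{osg}), some inclusion (\ref{ieq}), with $F$ one-sided Lipschitz and of modulus $\omega$, contains no continuous semiflow, not even a nonautonomous one (Theorem \ref{main}). Thus, in these dimensions, adding (\ref{osl}) does not enlarge the class of moduli that guarantee a well-posed subsystem. For single-valued $F$, in contrast, it makes every modulus admissible. The values of our $F$ have dimension at most two, and this cannot be lowered to one.

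We also obtain an example with $A=0$ that is H\"older continuous of every order less than one. It satisfies (\ref{track}), and its solutions can be chosen continuously in the initial state, yet every continuous feedback has branching solutions. In the language of \cite{AHN}, no such feedback makes the diagonal strongly invariant for two copies of the system. The integer $n_0$ given by the proof is large. We have not computed it, and we do not know its least possible value.

The proof follows two trajectories of a hypothetical semiflow backward in time and forces them together. Monotone operators can merge trajectories, so in reversed time they make copies of a point, and by the semigroup law all the copies have the same future. We arrange copies of the two points along a graph on which any choice of velocities shortens some edge, and we repeat this at smaller and smaller scales. Placing rescaled blocks on time intervals that accumulate at one instant is a familiar device from the examples of Aizenman \cite{Ai} and Depauw \cite{De}. The copies are made by the classical folding of the plane onto a triangle, which we carry out by successive projections as in Moreau's catching-up algorithm \cite{M}.

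Section 2 fixes the notation. Section 3 collects the positive results, which follow from standard arguments. The basic block is built in Section 4, and Section 5 contains the main theorem and its consequences.

\section{Notation and basic tools}

All spaces are Euclidean. We write $\B(x,r)$ for a closed ball and $\B_r:=\B(0,r)$. The distance function and the support function of a set $S$ are $d_S$ and $\sigma_S$, the projection onto a closed convex set $S$ is $\Pi_S$, and $d_H$ is the Hausdorff distance. Continuity properties of multifunctions refer to $d_H$.

A Cusco multifunction $F$ is \emph{$L$-one-sided Lipschitz} if (\ref{osl}) holds, that is, if
\[
\sigma_{F(x)}(x-y)-\sigma_{F(y)}(x-y)\le L\|x-y\|^2\qquad\forall x,y .
\]
It is \emph{dissipative} if one can take $L=0$. This means that $t\mapsto\sigma_{F(x+t\xi)}(\xi)$ is nonincreasing for all $x$ and $\xi$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,1]\to\R_+$ vanishing exactly at $0$. We say that $F$ \emph{has modulus} $\omega$ if $d_H(F(x),F(y))\le\omega(\|x-y\|)$ whenever $\|x-y\|\le1$.

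We use the following facts from \cite[Chapters II and III]{Br}. Let $A$ be maximal monotone on $\R^n$. For $h\in L^1(0,T;\R^n)$ and $x_0\in\overline{\dom A}$, the problem $\dot x\in h(t)-A(x)$, $x(0)=x_0$, has a unique solution, and two such solutions satisfy
\begin{equation}\label{est}
\|x_1(t)-x_2(t)\|\le\|x_1(0)-x_2(0)\|+\int_0^t\|h_1-h_2\| .
\end{equation}
If $f$ is single-valued, continuous and $L$-one-sided Lipschitz, then $A+LI-f$ is maximal monotone, and (\ref{sel}) has unique solutions, which depend continuously on $x_0$. For a maximal monotone operator $Q$ and $a>0$, the Yosida approximation $Q_a:=a^{-1}(I-(I+aQ)^{-1})$ is monotone and $a^{-1}$-Lipschitz, takes its values in the range of $Q$, and satisfies
\begin{equation}\label{yos}
Q_a(u+av)=v\qquad\text{whenever }v\in Q(u).
\end{equation}

We end with two elementary lemmas.

\begin{lemma}\label{param}
If $K(a,p)$ is $L$-Lipschitz in $a$ and $L$-one-sided Lipschitz in $p$, then, for each constant vector $v_0$, the multifunction $(a,p)\mapsto\{v_0\}\times K(a,p)$ is $2L$-one-sided Lipschitz.
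\end{lemma}

\begin{proof}
With $\xi=p-p'$ we have $\sigma_{K(a,p)}(\xi)-\sigma_{K(a',p')}(\xi)\le L\|a-a'\|\|\xi\|+L\|\xi\|^2$.
\end{proof}

\begin{lemma}\label{onto}
If $\Psi:\R^m\to\R^m$ is continuous and $\|\Psi(x)-x\|\le r$ for all $x$, then every $y$ has a preimage in $\B(y,r)$.
\end{lemma}

\begin{proof}
Apply Brouwer's theorem to $x\mapsto y+x-\Psi(x)$ on $\B(y,r)$.
\end{proof}

\section{Well-posed subsystems}

As in \cite{AHN}, a solution starting at time $s$ is a continuous function that is locally absolutely continuous for $t>s$ and satisfies the inclusion almost everywhere.

\begin{definition}
A \emph{continuous evolution family} of a possibly time-dependent differential inclusion, on a time interval $J$, consists of continuous self-maps $\Phi_{t,s}$ of the state space, for $s\le t$ in $J$, such that
\[
\Phi_{s,s}=I,\qquad \Phi_{t,s}\circ\Phi_{s,r}=\Phi_{t,r},
\]
and such that each $t\mapsto\Phi_{t,s}(x)$ is a solution. For (\ref{ieq}) the state space is $\overline{\dom A}$ and $J=[0,\infty)$. The family is a \emph{continuous semiflow} if $\Phi_{t,s}$ depends only on $t-s$. A selection $f$ of $F$ is \emph{well posed} if (\ref{sel}) has a unique solution for each $x_0$ and these solutions form a continuous semiflow.
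\end{definition}

\begin{proposition}\label{posOsg}
Let $A$ be maximal monotone and let the Cusco multifunction $F$ have a modulus $\omega$ satisfying (\ref{osg}). For all $\bar x\in\R^n$ and $\bar v\in F(\bar x)$ there is a continuous well-posed selection $f$ with $f(\bar x)=\bar v$.
\end{proposition}

\begin{proof}
Let $f(x)$ be the Steiner point of $F(x)\cap\B(\bar v,2d_{F(x)}(\bar v))$. The Steiner point is an $n$-Lipschitz selector on convex compact sets, and $S\mapsto S\cap\B(\bar v,2d_S(\bar v))$ is $5$-Lipschitz \cite[Section 9.4]{AF}. Hence $f$ is a selection, $f(\bar x)=\bar v$, and
\[
\|f(x)-f(y)\|\le\Omega(\|x-y\|),\qquad \Omega(r):=10n\,\omega(\min\{r,1\})\max\{r,1\}.
\]
By Osgood's lemma, a continuous function $u\ge0$ with $u(t)\le\varepsilon+\int_0^t\Omega(u)$ on $[0,T]$ satisfies $\int_\varepsilon^{u(t)}dr/\Omega(r)\le T$. So $\max u$ is bounded by a quantity that tends to $0$ with $\varepsilon$. Together with (\ref{est}), this gives uniqueness and continuous dependence for (\ref{sel}).

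For existence, mollify $f$ to get Lipschitz maps $f_k\to f$ uniformly, and let $x_k$ solve (\ref{sel}) with $f_k$. The same argument shows that $(x_k)$ converges uniformly on $[0,T]$ to some $x$. By (\ref{est}), $x$ is the solution corresponding to $h=f(x(\cdot))$.
\end{proof}

Under (\ref{osl}), a symmetry assumption can replace Osgood's condition. It covers all multifunctions whose values have dimension at most one.

\begin{proposition}\label{sym}
Let $A$ be maximal monotone and let $F$ be a continuous $L$-one-sided Lipschitz Cusco multifunction with centrally symmetric values. Then the center $f(x)$ of $F(x)$ is a well-posed selection.
\end{proposition}

\begin{proof}
We have $2\langle f(x),\xi\rangle=\sigma_{F(x)}(\xi)-\sigma_{F(x)}(-\xi)$, so $f$ is continuous. Adding the one-sided Lipschitz inequalities for $(x,y)$ and $(y,x)$ gives $\langle f(x)-f(y),x-y\rangle\le L\|x-y\|^2$.
\end{proof}

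The next statement is a one-sided version of the theorem of \cite{C}. It shows that the obstruction found below comes from the composition law.

\begin{proposition}\label{open}
Let $G$ be a bounded, continuous, $L$-one-sided Lipschitz Cusco multifunction on $\R^n$. There is a continuous map $x:[0,\infty)\times\R^n\to\R^n$ such that each $x(\cdot,a)$ solves $\dot x\in G(x)$, $x(0)=a$.
\end{proposition}

\begin{proof}
Call $y(t,a)$ an $\varepsilon$-family if $y$ and $\dot y$ are continuous, $y(0,a)=a$ and $d_{G(y)}(\dot y)\le\varepsilon$. For large $\varepsilon$, $y(t,a)=a$ is one. Given an $\varepsilon$-family $y$ and a triple $(t,a,x)$, consider the vectors $v$ with
\[
d_{G(x)}(v)<\varepsilon/2,\qquad \langle v-\dot y(t,a),x-y(t,a)\rangle<(L+1)\|x-y(t,a)\|^2+\varepsilon^2 .
\]
They form a convex set, nonempty by (\ref{osl}), and each of them remains admissible for nearby triples. A partition of unity gives a smooth bounded choice $v(t,a,x)$. The solutions of $\dot x=v(t,a,x)$, $x(0)=a$, form an $\varepsilon/2$-family, and $\|x-y\|\le C_T\varepsilon$ on $[0,T]$ by Gronwall's lemma. Iterating, we get families that converge uniformly on bounded time intervals. The limit consists of solutions by the convergence theorem for convex-valued inclusions \cite[Section 1.4]{AC}.
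\end{proof}

\section{Forced separation of trajectories}

In this section we build dissipative inclusions on $\R^4$ in which every continuous evolution family must pull some pair of points apart and send it onto a prescribed pair. We identify $\R^3$ with $E:=\R^3\times\{0\}\subset\R^4$.

\begin{definition}
A \emph{move} on $\R^m$ is a multifunction $\Gamma=P+g$ on $\R\times\R^m$ such that:
\begin{itemize}
\item[(i)] $P$ is Lipschitz, with nonempty convex compact values of dimension at most two;
\item[(ii)] $g$ is single-valued, Lipschitz in $t$ uniformly in the state, and, for every $\alpha\in(0,1)$, $\alpha$-H\"older in the state uniformly in $t$;
\item[(iii)] $P(t,\cdot)$ and $g(t,\cdot)$ are dissipative, and both vanish for $t\notin(0,1)$.
\end{itemize}
\end{definition}

Moves are bounded. We consider the inclusion $\dot p\in\Gamma(t,p)$ on $[0,1]$. If $P=\{0\}$, its solutions are unique forward in time and define a \emph{time-one map}. Moves $\Gamma_1,\dots,\Gamma_k$ performed in succession give the move $\sum_ik\,\Gamma_i(kt-i+1,p)$. If $S(p)=c+\mu Up$ is a similarity, with $\mu>0$ and $U$ orthogonal, then $\mu U\,\Gamma(t,S^{-1}p)$ is a move whose solutions are the images under $S$ of those of $\Gamma$.

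Put $\varphi(t):=\exp(-t^2/(1-t))$ on $[0,1)$, with $\varphi=1$ for $t<0$ and $\varphi=0$ for $t\ge1$. Then $\dot\varphi\le0$, $\dot\varphi$ is Lipschitz on $\R$, and $|\dot\varphi|\le C_\alpha\varphi^\alpha$ for every $\alpha\in(0,1)$.

\begin{lemma}\label{res}
Let $Q$ be maximal monotone on $\R^m$ with range in $\B_\beta$. Then
\[
g^Q(t,p):=\dot\varphi(t)\,Q_{\varphi(t)}(p)\quad(0<t<1),\qquad g^Q(t,p):=0\quad\text{otherwise},
\]
is a move with time-one map $(I+Q)^{-1}$. It is $C\beta$-Lipschitz in $t$ and has $\alpha$-H\"older constant at most $C_\alpha\beta^{1-\alpha}$ in $p$, where $C$ and $C_\alpha$ do not depend on $Q$.
\end{lemma}

\begin{proof}
The field is dissipative because $\dot\varphi\le0$. If $p=u+v$ with $v\in Q(u)$, then by (\ref{yos}) the curve $u+\varphi(t)v$ is a solution. It goes from $p$ to $u=(I+Q)^{-1}p$.

If $v=Q_a(p)$, then (\ref{yos}) gives $Q_{a'}(p+(a'-a)v)=v$, whence $\|Q_{a'}(p)-Q_a(p)\|\le\beta|a'-a|/a'$. Thus $g^Q$ is locally Lipschitz in $t\in(0,1)$, with
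\[
\|\partial_tg^Q\|\le\beta\,(|\ddot\varphi|+\dot\varphi^2/\varphi)\le C\beta ,
\]
and it tends to $0$ at both ends of the interval. Finally,
\[
\|g^Q(t,p)-g^Q(t,p')\|\le|\dot\varphi|\min\{2\beta,\|p-p'\|/\varphi\}\le|\dot\varphi|\varphi^{-\alpha}(2\beta)^{1-\alpha}\|p-p'\|^\alpha .\qedhere
\]
\end{proof}

Let $e_1,e_2,e_3$ be unit vectors in $\R^2$ with zero sum, and let
\[
V_N:=\Big\{\sum_in_ie_i:\ n_i\in\mathbb{Z},\ n_i\ge0,\ \sum_in_i=N\Big\}.
\]
A point of $V_N$ determines its coefficients $n_i$. The \emph{black nodes} are the points of $V_{14}\times\{0\}\subset\R^3$, and the \emph{white nodes} are those of $V_{15}\times\{1\}$. All nodes have norm at most $\sqrt{226}<15.1$. An \emph{edge} is a pair $(b,w)$ with $b=(x,0)$ black and $w=(x+e_i,1)$ for some $i$. There are $3\cdot120=360$ edges, each of length $\sqrt2$.

\begin{lemma}\label{gadget}
There is a bounded, Lipschitz, dissipative Cusco multifunction $H$ on $\R^3$, with values of dimension at most two, such that for every choice of vectors $v_\nu\in H(\nu)$ at the nodes $\nu$, some edge satisfies
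\[
\langle v_w-v_b,w-b\rangle\ge1/8 .
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\co\{e_1,e_2,e_3\}$ and
\[
h(x):=\min\Big\{1,\ \min_{c\in V_{14}}\sigma_\Delta(x-c)\Big\}\in[0,1],\qquad x\in\R^2 .
\]
Clearly $h=0$ on $V_{14}$. If $x\in V_{15}$ and $c\in V_{14}$, then $x-c=\sum m_ie_i$ with integers $m_i$ of sum $1$. Some $m_k$ is at least $1$, and $\langle e_k,x-c\rangle=\frac32m_k-\frac12\ge1$. So $h=1$ on $V_{15}$. Define the Lipschitz multifunction
\[
H_0(x,z):=\Big[(1-h(x))\Delta+h(x)(-\Delta)-\tfrac34x\Big]\times\{2h(x)-z\}.
\]

\emph{Dissipativity.} Given $(x,z)$ and $(x',z')$, put
\[
\xi=x-x',\qquad \eta=z-z',\qquad d=h(x)-h(x'),\qquad a_\pm=\sigma_\Delta(\pm\xi).
\]
Subadditivity of $\sigma_\Delta$ gives $-a_-\le d\le a_+$, hence $d^2-d(a_+-a_-)\le a_+a_-$. The three numbers $\langle e_i,\xi\rangle$ are $a_+$, $-a_-$ and $a_--a_+$, and their squares add up to $\frac32\|\xi\|^2$. Therefore $\frac34\|\xi\|^2=a_+^2-a_+a_-+a_-^2\ge a_+a_-$. It follows that
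\begin{align*}
\sigma_{H_0(x,z)}(\xi,\eta)-\sigma_{H_0(x',z')}(\xi,\eta)
&=-d(a_+-a_-)-\tfrac34\|\xi\|^2+2d\eta-\eta^2\\
&\le d^2-d(a_+-a_-)-\tfrac34\|\xi\|^2\le0 .
\end{align*}

\emph{The edge inequality.} A vector of $H_0$ at a black node $(x,0)$ has the form $(u_x-\frac34x,0)$, and one at a white node $(x',1)$ has the form $(u'_{x'}-\frac34x',1)$, with $\|u_x\|,\|u'_{x'}\|\le1$. On the edge with $x'=x+e_i$ we get
\[
\langle v_w-v_b,w-b\rangle=\tfrac14+\langle u'_{x'}-u_x,e_i\rangle .
\]
Sum over all edges. The terms in $u_x$ cancel, since $e_1+e_2+e_3=0$. For $x'=\sum n_ie_i\in V_{15}$, the vector $u'_{x'}$ is paired with $\sum_{i:\,n_i\ge1}e_i$. This is zero when all $n_i\ge1$, and it is a unit vector at the other $45$ points of $V_{15}$. The total is thus at least $90-45=45$, and some edge contributes at least $45/360=1/8$.

\emph{Truncation.} Let $\chi:\R^3\to[0,1]$ be Lipschitz, equal to $1$ on $\B_{32}$ and to $0$ outside $\B_{48}$, and let $\Lambda$ be a Lipschitz constant of $\chi H_0$. The map $\Pi_{\B_{48}}-\Pi_{\B_{16}}$ is bounded and Lipschitz. It is the gradient of a radial convex function whose Hessian is at least $\frac12I$ where $32<\|p\|<48$. Put
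\[
H:=\chi H_0-2\Lambda\,(\Pi_{\B_{48}}-\Pi_{\B_{16}}).
\]
The spheres of radii $32$ and $48$ cut a line $p+\R\xi$ into finitely many intervals, and the continuous function $t\mapsto\sigma_{H(p+t\xi)}(\xi)$ is nonincreasing on each of them. So $H$ is dissipative. It is bounded and agrees with $H_0$ on $\B_{16}$.
\end{proof}

\begin{lemma}\label{back}
For all sufficiently small $\varepsilon>0$ the following holds. Suppose that, for each node $\nu$, the curve $p_\nu$ solves $\dot p\in\varepsilon|\dot\varphi(t)|H(p)$ on $[0,1]$ and $\|p_\nu(1)-\nu\|\le\varepsilon^2$. Then all $p_\nu(0)$ lie in $\B_{16}$, and some edge satisfies
\[
\|p_w(0)-p_b(0)\|^2\le2-\varepsilon/8 .
\]
\end{lemma}

\begin{proof}
The constants below depend only on $H$. Since $H$ is bounded, $\|p_\nu(t)-\nu\|=O(\varepsilon)$, and so $H(p_\nu(t))\subset H(\nu)+\B_{C\varepsilon}$. This set is convex and compact, and $\int_0^1|\dot\varphi|=1$. Hence $p_\nu(0)=\nu-\varepsilon v_\nu+O(\varepsilon^2)$ for some $v_\nu\in H(\nu)$. On the edge given by Lemma \ref{gadget},
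\[
\|p_w(0)-p_b(0)\|^2=2-2\varepsilon\langle v_w-v_b,w-b\rangle+O(\varepsilon^2)\le2-\varepsilon/4+O(\varepsilon^2).\qedhere
\]
\end{proof}

Next we fold all the edges onto one, with almost no loss of length.

\begin{lemma}\label{fold}
For each $\delta\in(0,1/2)$ there are a single-valued move on $\R^4$ with time-one map $\Theta$, a number $\rho>0$, and points $b^\circ,w^\circ\in E$ with $\|b^\circ-w^\circ\|\ge\sqrt2-2\delta$, such that
\[
E\cap\B(b^\circ,\rho)\subset\Theta(E\cap\B(b,\delta)),\qquad E\cap\B(w^\circ,\rho)\subset\Theta(E\cap\B(w,\delta))
\]
for every black node $b$ and every white node $w$.
\end{lemma}

\begin{proof}
\emph{Exact folding.} The points $\sum n_ie_i$, $n\in\mathbb{Z}^3$, are the vertices of a tiling of $\R^2$ by unit equilateral triangles. Call $\sum n_i \bmod 3$ the type of such a vertex. Each tile has one vertex of each type, and reflections in the lines of the tiling preserve tiles and types. The points of $V_{14}$ have type $2$ and those of $V_{15}$ have type $0$. In the tile $T:=\co\{-e_1,0,e_2\}$, the vertices of these types are $-e_1$ and $0$.

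For $i=1,2,3$, let $u_i$ be the signed distance to the line containing the $i$th side of $T$, positive inside $T$. We regard it as an affine coordinate on $\R^3=\R^2\times\R$. For $\kappa\in(0,1]$, let $f_i^\kappa:\R^3\to\R^3$ be the identity on $\{u_i\ge0\}$, and let it replace $u_i$ by $-\kappa u_i$ on $\{u_i<0\}$, leaving the orthogonal coordinates unchanged.

On the prism over any tile, $f_i^1$ is the identity or a reflection. In the second case it brings the center of the tile strictly closer to the center of $T$. Every tile other than $T$ lies in some $\{u_i\le0\}$, and bounded sets meet finitely many tiles. Consequently there is $m$ such that, with
\[
f^\kappa:=(f_3^\kappa\circ f_2^\kappa\circ f_1^\kappa)^m,
\]
the map $f^1$ sends $T'\times\R$ isometrically onto $T\times\R$ for every tile $T'$ with a vertex in $V_{14}\cup V_{15}$. It sends the black nodes to $b_*:=(-e_1,0)$ and the white nodes to $w_*:=(0,1)$.

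\emph{Perturbation.} Choose $b^\circ,w^\circ\in\operatorname{int}T\times\R$ at distance less than $\delta$ from $b_*,w_*$, respectively. For a black node $b$, take a tile $T'$ having its first component as a vertex, and let $b'\in\operatorname{int}T'\times\R$ satisfy $f^1(b')=b^\circ$. Then $\|b'-b\|<\delta$. The successive images of $b'$ under the exact folds avoid the planes $\{u_i=0\}$. So, for $(p,\kappa)$ near $(b',1)$, we have $f^\kappa(p)=L_\kappa(p)$ with $L_\kappa$ affine, invertible and continuous in $\kappa$. For $(p,\kappa)$ near $(b^\circ,1)$, the point $L_\kappa^{-1}(p)$ is therefore a preimage of $p$ under $f^\kappa$ lying in $\B(b,\delta)$. The same argument applies to the white nodes. As there are finitely many nodes, the required inclusions hold for $f^\kappa$, with a common $\rho$, once $\kappa$ is close to $1$.

\emph{Realization by a move.} Take $\kappa=\cos^N(\pi/N)$ with $N\ge3$ large. Let $y$ be the last coordinate of $\R^4$. For fixed $i$ and $1\le k\le N$, consider the closed convex set
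\[
C_k:=\big\{p\in\R^4:\ (u_i,y)=r(\cos\phi,\sin\phi)\text{ with }r\ge0,\ 0\le\phi\le\pi(1-k/N)\big\}.
\]
The projection $\Pi_{C_k}$ changes only $(u_i,y)$ and fixes the points with $\phi=0$. It sends a point with $\phi=\pi(1-(k-1)/N)$ to the one with $\phi=\pi(1-k/N)$ and with $r$ multiplied by $\cos(\pi/N)$. Thus $\Pi_{C_N}\circ\dots\circ\Pi_{C_1}=f_i^\kappa$ on $E$.

Each $C_k$ contains the origin. Hence $\Pi_{C_k}$ maps $\B_{16}$ into itself, and $d_{C_k}\le16$ on this ball, so that $\Pi_{C_k}=(I+16\,\partial d_{C_k})^{-1}$ there. By Lemma \ref{res}, a succession of $3mN$ single-valued moves has a time-one map equal to $f^\kappa$ on $E\cap\B_{16}$. This set contains $E\cap\B(\nu,\delta)$ for every node $\nu$.
\end{proof}

We can now state the result of this section.

\begin{proposition}\label{block}
There are $\gamma\in(0,1)$, $R\ge1$, an integer $M\ge2$, moves $\Gamma_1,\dots,\Gamma_M$ on $\R^4$ and points $c_1,\dots,c_M\in E$ with the following property. For all $p,q\in E\cap\B_R$ with $\|p-q\|\le1$ there is an index $i$ such that, for every continuous evolution family $\Psi$ of $\Gamma_i$ on $[0,1]$, one can find $p',q'\in E\cap\B(c_i,\gamma R)$ with
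\[
\Psi_{1,0}(p')=p,\qquad\Psi_{1,0}(q')=q,\qquad\|p'-q'\|\le\gamma .
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon$ as in Lemma \ref{back}, so small that $\sqrt2-2\varepsilon^2>\sqrt{2-\varepsilon/8}>1$. Apply Lemma \ref{fold} with $\delta=\varepsilon^2$, and put
\[
\ell:=\|b^\circ-w^\circ\|>1,\qquad\gamma:=\ell^{-1}\sqrt{2-\varepsilon/8}<1,\qquad R:=16/\gamma .
\]
Let $\Gamma$ be the move $(t,p,y)\mapsto\varepsilon|\dot\varphi(t)|H(p)\times\{0\}$ followed by the move of Lemma \ref{fold}. For any continuous evolution family of $\Gamma$ we have $\Psi_{1,0}=\Theta\circ\Psi_{1/2,0}$.

Let $p\in E\cap\B(b^\circ,\rho)$ and $q\in E\cap\B(w^\circ,\rho)$. For each node $\nu$ choose $\hat\nu\in E\cap\B(\nu,\varepsilon^2)$ with $\Theta(\hat\nu)=p$ if $\nu$ is black and $\Theta(\hat\nu)=q$ if $\nu$ is white. By Lemma \ref{onto}, $\hat\nu$ has a preimage under $\Psi_{1/2,0}$. It lies in $E$, because the first move leaves $y$ constant. Lemma \ref{back}, applied to the trajectories of these preimages, gives $p',q'\in E\cap\B_{16}$ with
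\begin{equation}\label{basic}
\Psi_{1,0}(p')=p,\qquad\Psi_{1,0}(q')=q,\qquad\|p'-q'\|\le\gamma\ell .
\end{equation}

Now let $\bar p,\bar q\in E\cap\B_R$ with $\gamma\le\|\bar p-\bar q\|\le1$. There is a similarity $S$ of $\R^4$ that preserves $E$, has ratio $\mu\le1/\ell$, and sends $(b^\circ,w^\circ)$ to $(\bar p,\bar q)$. By (\ref{basic}), the image of $\Gamma$ under $S$, with the center $c=S(0)$, serves all pairs in a neighborhood of $(\bar p,\bar q)$ in $E\times E$. By compactness, finitely many such moves serve all pairs with $\gamma\le\|p-q\|\le1$. The pairs with $\|p-q\|\le\gamma$ are served by the zero move, with $p'=p$, $q'=q$, and a center taken from a finite $1$-net of $E\cap\B_R$.
\end{proof}

\section{Inclusions without continuous semiflows}

We wish to apply Proposition \ref{block} repeatedly. The index needed at each step depends on the evolution family, whereas the inclusion must be fixed in advance. We therefore run all the possibilities side by side, distinguish them by additional coordinates, and let monotone operators erase these coordinates one index at a time.

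We keep $\gamma$, $R$, $M$, $\Gamma_i$ and $c_i$ from Proposition \ref{block}. Let $W_j:=\{1,\dots,M\}^j$ be the set of words of length $j\ge0$, and write $\bi i$ for the word $\bi$ followed by the letter $i$.

\begin{lemma}\label{labels}
For every integer $D\ge1$ there are points $\lambda_\bi\in[0,1]^D$, indexed by all words, and maximal monotone operators $Q^j$ on $\R^D$, $j\ge0$, such that:
\begin{itemize}
\item[(i)] the range of $Q^j$ lies in $\B_{2^{-j/D}}$;
\item[(ii)] $(I+Q^j)^{-1}\lambda_{\bi i}=\lambda_\bi$ for all $\bi\in W_j$ and all $i$;
\item[(iii)] the points $\lambda_\bk$, $\bk\in W_{j+1}$, are at mutual distances at least $d_j:=(2M)^{-1-j/D}$.
\end{itemize}
\end{lemma}

\begin{proof}
Define real numbers by $\mu_\emptyset:=0$ and
\[
\mu_{\bi i}:=\mu_\bi+(2M)^{-k-1}\operatorname{rank}(\bi i),\qquad\bi\in W_k,
\]
where the rank, between $1$ and $M^{k+1}$, refers to the lexicographic order of $W_{k+1}$. They lie in $[0,1]$. By induction they increase along $W_{k+1}$, with gaps at least $(2M)^{-k-1}$. The pairs $(\mu_\bi,\mu_{\bi i}-\mu_\bi)$, $\bi\in W_k$, form a finite monotone subset of $\R\times[0,2^{-k-1}]$. A staircase through them is the graph of a maximal monotone operator $\beta_k$ on $\R$ with range in $[0,2^{-k-1}]$, and $(I+\beta_k)^{-1}\mu_{\bi i}=\mu_\bi$.

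Distribute the letters of a word cyclically among $D$ subwords, and let the coordinates of $\lambda_\bi$ be the numbers $\mu$ of these subwords. If $j=kD+r$ with $0\le r<D$, the letter in position $j+1$ is letter number $k+1$ of subword number $r+1$. Let $Q^j$ act as $\beta_k$ on that coordinate and as zero on the others. This gives (i) and (ii). Two distinct words of $W_{j+1}$ differ in a subword of length at most $k+1$, which gives (iii).
\end{proof}

\begin{proposition}\label{nonaut}
Let $D$ be an integer with $D\ge1$ and $\gamma(2M)^{1/D}<1$, and let $\omega$ be a modulus violating (\ref{osg}). There are a bounded Cusco multifunction $P$, with values of dimension at most two, and a bounded single-valued map $g$, both from $\R\times\R^{4+D}$ to $\R^{4+D}$, such that:
\begin{itemize}
\item[(i)] $P$ and $g$ are Lipschitz in time and one-sided Lipschitz in the state, with uniform constants;
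\item[(ii)] uniformly in $t$, $P(t,\cdot)$ has modulus $C\omega$ for some $C$, and $g(t,\cdot)$ is $\alpha$-H\"older for every $\alpha\in(0,1)$;
\item[(iii)] the inclusion $\dot Y\in P(t,Y)+g(t,Y)$ has no continuous evolution family on $[0,\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
We write $Y=(p,\lambda)\in\R^4\times\R^D$. Constants denoted by $C$ or $C_\alpha$ do not depend on $j$.

\emph{Step 1: the $j$th block.} Put $c_\emptyset:=0$ and, for $\bi\in W_j$,
\[
c_{\bi i}:=c_\bi+\gamma^jc_i,\qquad
\Gamma_{\bi i}(t,p):=\gamma^j\,\Gamma_i\big(t,\gamma^{-j}(p-c_\bi)\big).
\]
The centers $c_\bi$ form a bounded set. For $\bk\in W_{j+1}$, let $\Gamma_\bk=P_\bk+g_\bk$ be the decomposition inherited from the corresponding $\Gamma_i$, and let
\[
\chi_\bk(\lambda):=\max\{0,\,1-2\|\lambda-\lambda_\bk\|/d_j\}.
\]
At any point at most one of these functions is nonzero. Define
\begin{align*}
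P^j(t,p,\lambda)&:=\Big(\sum_{\bk\in W_{j+1}}\chi_\bk(\lambda)P_\bk(t,p)\Big)\times\{0\},\\
g^j(t,p,\lambda)&:=\Big(\sum_{\bk\in W_{j+1}}\chi_\bk(\lambda)g_\bk(t,p),\ \ g^{Q^j}(t-1,\lambda)\Big).
\end{align*}
Both vanish for $t\notin(0,2)$. Only $p$ moves for $t\le1$, and only $\lambda$ moves for $t\ge1$.

Let $\vartheta:=\max\{\gamma(2M)^{1/D},2^{-1/D}\}<1$. Since the moves $\Gamma_i$ are finite in number, $P_\bk$ and $g_\bk$ are bounded by $C\gamma^j$ and $C\gamma^j$-Lipschitz in $t$. In the variable $p$, $P_\bk$ is $C$-Lipschitz and $g_\bk$ has $\alpha$-H\"older constant $C_\alpha\gamma^{(1-\alpha)j}$. The two sums above are dissipative in $p$ and Lipschitz in $\lambda$ with constant $C\gamma^j/d_j\le C\vartheta^j$. With Lemmas \ref{param} and \ref{res} we obtain the following estimates:
\begin{itemize}
\item[(a)] $P^j$ and $g^j$ are bounded by $C\vartheta^j$, $C\vartheta^j$-Lipschitz in $t$, and $C\vartheta^j$-one-sided Lipschitz in $Y$;
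\item[(b)] $d_H(P^j(t,Y),P^j(t,Y'))\le C\min\{r,\gamma^j\}+C\vartheta^jr$, where $r=\|Y-Y'\|$;
\item[(c)] $g^j(t,\cdot)$ has $\alpha$-H\"older constant at most $C_\alpha\vartheta^{(1-\alpha)j}$.
\end{itemize}

\emph{Step 2: assembling the blocks.} Set
\[
\tau_j:=\frac{\gamma^j}{\omega(\gamma^j)}+\frac1{(j+1)^2},\qquad t_j:=2\sum_{k\ge j}\tau_k .
\]
Since $\int_{\gamma^{j+1}}^{\gamma^j}dr/\omega(r)\ge(1-\gamma)\gamma^j/\omega(\gamma^j)$ and (\ref{osg}) fails, the series converges. Thus $t_j\downarrow0$. For $t\in[t_{j+1},t_j]$ define
\[
P(t,Y):=\frac1{\tau_j}P^j\Big(\frac{t-t_{j+1}}{\tau_j},Y\Big),\qquad
g(t,Y):=\frac1{\tau_j}g^j\Big(\frac{t-t_{j+1}}{\tau_j},Y\Big),
\]
and let both vanish for $t\le0$ and for $t\ge t_0$. They vanish at each $t_j$, and $1/\tau_j\le(j+1)^2$. So (a) gives boundedness and (i), and (c) gives the H\"older estimate in (ii). For $r\le1$, the concavity and monotonicity of $\omega$ give
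\[
\frac{\min\{r,\gamma^j\}}{\tau_j}\le\min\{r,\gamma^j\}\frac{\omega(\gamma^j)}{\gamma^j}\le\omega(r),\qquad r\le\frac{\omega(r)}{\omega(1)} .
\]
With (b), this completes the proof of (ii).

\emph{Step 3: two backward trajectories.} Suppose that $\Psi$ is a continuous evolution family. Fix $p_0,q_0\in E\cap\B_R$ with $\|p_0-q_0\|=1$. We claim that for each $j$ there are a word $\bi\in W_j$ and points $p_j,q_j\in E\cap\B(c_\bi,\gamma^jR)$ with $\|p_j-q_j\|\le\gamma^j$ and
\begin{equation}\label{ind}
\Psi_{t_0,t_j}(p_j,\lambda_\bi)=(p_0,\lambda_\emptyset),\qquad
\Psi_{t_0,t_j}(q_j,\lambda_\bi)=(q_0,\lambda_\emptyset).
\end{equation}
This holds for $j=0$. Assume it for $j$. Let $i$ be the index that Proposition \ref{block} assigns to the pair $\gamma^{-j}(p_j-c_\bi)$, $\gamma^{-j}(q_j-c_\bi)$, and put $\bk:=\bi i$ and $s_j:=t_{j+1}+\tau_j$.

On $[t_{j+1},s_j]$ the variable $\lambda$ is constant along all solutions, so $\Psi$ restricts to the slice $\lambda=\lambda_\bk$. After an affine change of time and of $p$, this restriction is a continuous evolution family of $\Gamma_i$. Proposition \ref{block} yields $p_{j+1},q_{j+1}\in E\cap\B(c_\bk,\gamma^{j+1}R)$, at distance at most $\gamma^{j+1}$, such that
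\[
\Psi_{s_j,t_{j+1}}(p_{j+1},\lambda_\bk)=(p_j,\lambda_\bk),\qquad
\Psi_{s_j,t_{j+1}}(q_{j+1},\lambda_\bk)=(q_j,\lambda_\bk).
\]
On $[s_j,t_j]$ solutions are unique, and Lemmas \ref{res} and \ref{labels} give $\Psi_{t_j,s_j}(p,\lambda_\bk)=(p,\lambda_\bi)$ for every $p$. The composition law now gives (\ref{ind}) for $j+1$.

\emph{Step 4: the contradiction.} The map $\Psi_{t_j,0}$ is continuous and moves points by at most $Ct_j$. By Lemma \ref{onto}, the points $(p_j,\lambda_\bi)$ and $(q_j,\lambda_\bi)$ have preimages $Y_j$ and $Z_j$ under it. These sequences are bounded, and
\[
\|Y_j-Z_j\|\le\gamma^j+2Ct_j\to0,\qquad\|\Psi_{t_0,0}(Y_j)-\Psi_{t_0,0}(Z_j)\|=1 .
\]
This contradicts the continuity of $\Psi_{t_0,0}$.
\end{proof}

We arrive at the announced characterization.

\begin{theorem}\label{main}
There is an integer $n_0$ such that, for every $n\ge n_0$ and every modulus $\omega$, the following statements are equivalent.
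\begin{itemize}
\item[(i)] $\omega$ satisfies Osgood's condition (\ref{osg}).
\item[(ii)] For every maximal monotone operator $A$ on $\R^n$ and every one-sided Lipschitz Cusco multifunction $F$ with modulus $\omega$, a continuous well-posed selection passes through each point of the graph of $F$.
\item[(iii)] For all such $A$ and $F$, inclusion (\ref{ieq}) has a continuous evolution family.
\end{itemize}
If (i) fails, then (iii) fails for a pair in which the values of $F$ have dimension at most two, $A$ is single-valued and continuous on $\R^n$, and $F-A$ is bounded and one-sided Lipschitz.
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is Proposition \ref{posOsg}, and (ii)$\Rightarrow$(iii) is immediate.

Choose a positive integer $D_0$ with $\gamma(2M)^{1/D_0}<1$ and put $n_0:=D_0+5$. Suppose that (i) fails, and apply Proposition \ref{nonaut} with $D=n-5$. For $x=(s,Y)\in\R\times\R^{4+D}$, let
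\[
\hat P(x):=\{1\}\times P(s,Y),\qquad\hat g(x):=(0,g(s,Y)).
\]
By Lemma \ref{param}, both are $L$-one-sided Lipschitz for some $L>0$. For $\eta>0$ define
\[
F(x):=\eta\,(\hat P(x)+Lx),\qquad A(x):=\eta\,(Lx-\hat g(x)).
\]
The map $A$ is monotone and continuous on $\R^n$, hence maximal monotone. The multifunction $F$ is one-sided Lipschitz, and it has modulus $\omega$ if $\eta$ is small. The difference $F-A=\eta(\hat P+\hat g)$ is bounded and one-sided Lipschitz.

A continuous evolution family of (\ref{ieq}) would give, after rescaling time, such a family $\Phi$ for $\dot x\in\hat P(x)+\hat g(x)$. The first coordinate of this system moves at unit speed, so $\Phi_{t,s}(s,Y)=(t,\Psi_{t,s}(Y))$. Then $\Psi$ would be a continuous evolution family of $P+g$, contrary to Proposition \ref{nonaut}.
\end{proof}

The monotone term can be absorbed into the multifunction. We then lose the exact modulus, but keep every H\"older exponent below one.

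\begin{corollary}\label{cor}
For $n\ge n_0$ there is a bounded one-sided Lipschitz Cusco multifunction $G$ on $\R^n$, with values of dimension at most two and $\alpha$-H\"older for every $\alpha\in(0,1)$, such that:
\begin{itemize}
\item[(i)] the inclusion $\dot x\in G(x)$ has no continuous evolution family on $[0,\infty)$, although its solutions can be chosen continuously in the initial state;
\item[(ii)] if $f(t,x)\in G(x)$ is measurable in $t\ge0$ and continuous in $x$, then some Cauchy problem $\dot x=f(t,x)$, $x(s)=x_0$, has two distinct solutions on $[s,\infty)$.
\end{itemize}
\end{corollary}

\begin{proof}
The modulus $\omega(r)=r\log^2(e^2/r)$ violates (\ref{osg}). Take $G=\eta(\hat P+\hat g)$ from the preceding proof. Its regularity follows from Proposition \ref{nonaut}, and (i) follows from that proof and Proposition \ref{open}. If (ii) failed, the bounded Carath\'eodory field $f$ would have unique global forward solutions. By the Arzel\`a--Ascoli theorem they would depend continuously on the initial state, and so they would form a continuous evolution family.
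\end{proof}

Our last statement says that every consistent deterministic one-step method for this inclusion is unstable. It applies to the explicit and implicit Euler methods, whatever rule is used to choose the next point from the current one.

\begin{corollary}
Let $G$ be as in Corollary \ref{cor}, let $h_k\downarrow0$, and let $T_k:\R^n\to\R^n$ be arbitrary maps with
\[
\sup_x\,d_{G(x)}\big(h_k^{-1}(T_k(x)-x)\big)\to0 .
\]
Then, along a subsequence, there are bounded sequences $(x_k)$, $(y_k)$ and integers $m_k\ge0$, with $(m_kh_k)$ bounded, such that
\[
\|x_k-y_k\|\to0\qquad\text{and}\qquad\inf_k\|T_k^{m_k}(x_k)-T_k^{m_k}(y_k)\|>0 .
\]
\end{corollary}

\begin{proof}
Let $S_k(\cdot,x)$ be the piecewise affine curve with $S_k(mh_k,x)=T_k^m(x)$. For large $k$ these curves have a common Lipschitz constant. If the conclusion fails, then for every $N$
\[
\lim_{r\downarrow0}\ \limsup_{k\to\infty}\ \sup\big\{\|S_k(t,x)-S_k(t,y)\|:\ t\le N,\ x,y\in\B_N,\ \|x-y\|\le r\big\}=0 .
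\]
Extract a subsequence that converges on a countable dense subset of $[0,\infty)\times\R^n$. By the last relation it converges locally uniformly, and its limit $S$ is continuous. Each $S(\cdot,x)$ is a solution, by the convergence theorem \cite[Section 1.4]{AC}. The identity $T_k^{m+m'}=T_k^m\circ T_k^{m'}$ passes to the limit and gives $S(t+t',x)=S(t,S(t',x))$. Thus $S$ is a continuous semiflow, contrary to Corollary \ref{cor}.
\end{proof}

\end{document}
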